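# A Convergence Condition for the EB–SURE Family of Hyper-parameter Estimators, Exact for Scalable Kernels and Index Above One

Claude

*Autonomous unpublished manuscript*

**Abstract—** The empirical Bayes (EB) estimator and Stein's unbiased risk estimator (SURE) are the end points α = 1 and α = 2 of a family of hyper-parameter estimators for finite impulse response (FIR) models. The convergence theorem for this family assumes a positive definite kernel, isolated interior minimizers of a limit cost, a fixed order p and a nonsingular limiting Gram matrix. We replace the first two assumptions by one condition: the true impulse response avoids a set that depends only on the kernel family. For kernels with a free scale and α > 1, this condition is also necessary. We compute the set for the three standard kernels. For kernels with a free scale, a finite sample bound also removes the last two assumptions, provided that the signal is strong enough. Finally, for the tuned-correlated kernel, white input and a true order m with (p+2)/2 ≤ m < p, every α > 1 close enough to 1 has a smaller asymptotic mean squared error than both EB and SURE. Throughout, the regressors are deterministic with full rank, the noise is i.i.d. with known variance, and positive definite kernels are dense in the family.

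**Index Terms—** Linear system identification, kernel-based regularization, hyper-parameter estimation, empirical Bayes, Stein's unbiased risk estimator.

## I. Introduction

Kernel-based regularization estimates an impulse response by penalized least squares, with prior knowledge encoded in a kernel matrix [1], [2]. The hyper-parameters of the kernel are usually tuned by EB or SURE. Zhang, Chen and Mu [3] joined these two criteria by an index $\alpha\in[1,2]$. Their Theorem 1 states that each resulting estimator converges almost surely to the minimizers of a limit cost $W_\alpha$. A related class of criteria for spline smoothing appears in [4].

The cases $\alpha=1,2$ were treated in [5] for a compact hyper-parameter set. Asymptotic normality of EB was proved in [6] under compactness, positive definiteness and interior minimizers. The journal version [7] of [3] develops the family further. To our knowledge, it adds convergence rates and a hold-out choice of $\alpha$ in the same regular setting. Recent second order analysis also keeps the order fixed [8]. Degenerate likelihood tuning is studied for Gaussian process regression in [9].

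These assumptions leave out cases of practical interest. The standard kernels have unbounded domains that contain singular matrices. Moreover, as shown below, $W_\alpha$ can lack an interior minimizer on an open set of systems. This paper makes three contributions.

1. Theorem 2 proves almost sure convergence of the inverse kernel, at fixed order and with a nonsingular limiting Gram matrix, for every system outside a set $\mathcal D$. It needs no compactness, smoothness or assumption on the minimizers. For kernels with a free scale and $\alpha>1$, the estimator diverges at every system in $\mathcal D$.
2. For kernels with a free scale, Theorem 1 gives a finite sample bound for any order and any full rank regressor, provided that a signal margin is large. For $\alpha>1$, fixed order and Gaussian noise, Theorem 3 shows that no tuning rule is locally consistent unless this margin diverges.
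3. Theorem 4 describes what happens in $\mathcal D$ for the tuned-correlated kernel when the model order is too high. For an explicit class of systems and inputs, it proves that an intermediate index beats both EB and SURE, as [3] observed in simulations.

Section II sets up the problem. Section III gives the finite sample and convergence results, Section IV treats over-parameterized models, and Section V concludes. The proofs are in the Appendix.

## II. Regularized Linear System Identification

### A. Regularized Least Squares

The $n$ data are generated by the FIR model
$$Y=\Phi\theta_0+V,\qquad \theta_0=[g_1,\dots,g_p]^T, \tag{1}$$
where row $t$ of $\Phi$, written $\phi(t)^T$, holds the $p$ past inputs.

*Assumption 1:* $\Phi$ is deterministic with full column rank. The entries of $V$ are i.i.d. with zero mean and known variance $\sigma^2\in(0,\infty)$.

For a positive semidefinite kernel $K$, put $Q=\Phi K\Phi^T+\sigma^2I$. The least squares and regularized estimates are
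$$\hat\theta^{\rm ls}=(\Phi^T\Phi)^{-1}\Phi^TY,\qquad \hat\theta^{\rm rls}=K\Phi^TQ^{-1}Y.$$
We write $\Sigma_n=\Phi^T\Phi/n$, $\tau=\sigma^2/n$, $\Gamma=\tau\Sigma_n^{-1}$ and
$$z=\Gamma^{-1/2}\hat\theta^{\rm ls},\qquad \mu=\Gamma^{-1/2}\theta_0,\qquad \varepsilon=z-\mu .$$
Then $E\|\varepsilon\|^2=p$. Matrix norms are spectral norms, and $e_k$ is the $k$th unit vector.

### B. Kernel Design

*Assumption 2:* The positive definite members of the family $\{K(\eta):\eta\in\Omega\}$ are dense in it.

The family is *scalable* if it is closed under multiplication by positive numbers. The stable spline (SS), diagonal correlated (DC) and tuned-correlated (TC) kernels [1], [2] are
$$\begin{aligned}
\text{SS: }&K_{ij}=c\big(\lambda^{i+j+\max(i,j)}/2-\lambda^{3\max(i,j)}/6\big),\\
\text{DC: }&K_{ij}=c\lambda^{(i+j)/2}\rho^{|i-j|},\\
\text{TC: }&K_{ij}=c\lambda^{\max(i,j)},
\end{aligned}$$
with $c\ge0$, $0\le\lambda\le1$ and $|\rho|\le1$. They are scalable and satisfy Assumption 2. We take $p\ge3$ whenever they are used.

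Let $\mathcal P$ be the closure of $\{K(\eta)^{-1}:K(\eta)\succ0\}$. Let $\mathcal H$ be the set of limits of $P_i/\|P_i\|$ with $P_i\in\mathcal P$ and $\|P_i\|\to\infty$. Define the *degenerate set*
$$\mathcal D=\{\theta: H\theta=0\text{ for some }H\in\mathcal H\}. \tag{2}$$
For a scalable family, $\mathcal H=\{P\in\mathcal P:\|P\|=1\}$. Such directions at infinity are a standard tool of variational analysis [10]. A similar null space condition governs the existence of maximum likelihood estimates in linear concentration models [11].

### C. Hyper-parameter Estimation

Put $\beta=\alpha-1$. Let $\psi(s)=\frac\alpha\beta(1-s^\beta)$ for $\alpha>1$, and $\psi(s)=-\log s$ for $\alpha=1$. The estimator $\hat\eta_\alpha$ of [3] minimizes
$$\mathscr C_\alpha(K)=\sigma^{2\alpha}Y^TQ^{-\alpha}Y+\sigma^2\operatorname{Tr}\psi(\sigma^2Q^{-1})$$
over $K=K(\eta)$. For $X\succeq0$ define
$$L(X,x)=x^TX^\alpha x+\operatorname{Tr}\psi(X).$$
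Up to the factor $\sigma^{2\alpha}$, the limit cost of [3], as a function of $P=K^{-1}$, is
$$W_\alpha(P;\Sigma)=L(\Sigma^{-1/2}P\Sigma^{-1/2},\Sigma^{1/2}\theta_0).$$
This formula defines it on all of $\mathcal P$, with values in $(-\infty,\infty]$.

## III. Convergence of the Family of Estimators

In this section, we first reduce the criterion to a $p$-dimensional form, in the spirit of [5] and [3, Proposition 1]. We then derive its finite sample and asymptotic properties.

*Proposition 1:* Suppose that Assumption 1 holds, and let $U=U(K)=(I+\Gamma^{-1/2}K\Gamma^{-1/2})^{-1}$. Then
$$\mathscr C_\alpha(K)=\|Y-\Phi\hat\theta^{\rm ls}\|^2+\sigma^2L(U,z),\qquad \Gamma^{-1/2}(\hat\theta^{\rm rls}-\theta_0)=\varepsilon-Uz. \tag{3}$$
If $K=P^{-1}$, then $U=B(I+B)^{-1}$ with $B=B(P)=\Gamma^{1/2}P\Gamma^{1/2}$. Moreover,
$$L(B(P),\mu)=\tau^\beta W_\alpha(P;\Sigma_n)+p\psi(\tau). \tag{4}$$

The minimum over $\Omega$ need not be attained. We therefore let $\hat U$ be any minimizer of $L(\cdot,z)$ over the compact closure $\mathcal U$ of $\{U(K(\eta))\}$, chosen measurably in $z$. The tuned estimate $\hat\theta^{\rm rls}$ is then defined by (3).

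If $\|\hat U\|<1$, Assumption 2 gives $\hat U=\hat B(I+\hat B)^{-1}$ with $\hat B=B(\hat P_\alpha)$ and $\hat P_\alpha\in\mathcal P$. Otherwise we write $\hat P_\alpha=\infty$. Whenever $\hat\eta_\alpha$ exists, $U(K(\hat\eta_\alpha))$ is a valid choice of $\hat U$, and $\hat P_\alpha=K(\hat\eta_\alpha)^{-1}$ if this inverse exists.

### A. Finite Sample Properties

Let the family be scalable, and let $B$ range over $B(\mathcal P)$. Put $a(B)=\mu^TB^\alpha\mu$ and $t(B)=\operatorname{Tr}B^\beta$, with $B^0=I$. Define the *margin* $\kappa\ge0$ by
$$\kappa^2=\min_{B\ne0}a(B)/\|B\|^\alpha .$$
It is 1-Lipschitz in $\mu$, and it is positive exactly when $\theta_0\notin\mathcal D$. Since $(B/\|B\|)^\alpha\succeq(B/\|B\|)^2$,
$$\kappa\ge\frac{\lambda_{\min}(\Gamma)^{1/2}}{\lambda_{\max}(\Gamma)}\min_{H\in\mathcal H}\|H\theta_0\|. \tag{5}$$
For $\kappa>0$, define
$$w=\inf_BL(B,\mu),\qquad \Delta=\alpha p-\beta w,\qquad \mathcal E(P)=\frac{L(B(P),\mu)-w}{\Delta},$$
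and $\mathcal E(\infty)=\infty$. By (4), $\mathcal E$ is the normalized excess of the limit cost $W_\alpha(\cdot;\Sigma_n)$ over its minimum. The next lemma explains the normalization.

*Lemma 1:* Suppose that Assumptions 1 and 2 hold, the family is scalable and $\kappa>0$.

1. The infimum $w$ is attained. Every minimizer $B_*$ satisfies $a(B_*)=t(B_*)=\Delta>0$ and $\|B_*\|\le p/\kappa^2$.
2. For all $P\in\mathcal P$, $a(B)/\Delta\le2\mathcal E(P)+2$.
3. For fixed $\alpha>1$, $\Delta=\max_{B\neq0} t(B)^\alpha/a(B)^\beta\ge\kappa^{-2\beta}$. Along any sequence of problems, $\mathcal E\to0$ implies $a/\Delta\to1$ and $t/\Delta\to1$.

*Theorem 1:* Suppose that the conditions of Lemma 1 hold and $\alpha\in[1,2]$. If
$$w\le\frac{\kappa^2}{10}\quad\text{and}\quad\delta:=\frac{\|\varepsilon\|}{\kappa}+\frac{2p}{\kappa^2}\le\frac1{10},$$
then $\hat P_\alpha$ is finite and
$$\|\hat B\|\le3p/\kappa^2,\qquad \mathcal E(\hat P_\alpha)\le15\,\delta .$$

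*Remark 1:* With probability at least $1-q$ we have $\|\varepsilon\|\le\sqrt{p/q}$. For $\alpha>1$, taking $B=0$ gives $w\le\alpha p/\beta$. Hence, for fixed $\alpha>1$,
$$\kappa^2/p\to\infty\quad\Longrightarrow\quad\mathcal E(\hat P_\alpha)=O_p(\sqrt p/\kappa). \tag{6}$$
Here the order, input, system and scalable kernel family may all change with $n$.

*Remark 2:* The factor $p$ in (6) cannot be reduced in general. Take $\Gamma=\tau I$, Gaussian noise, all kernels with condition number at most 2, and $\|\mu\|^2=Mp$ with $p\to\infty$. Then $\kappa^2=2^{-\alpha}Mp$.

A finite $\hat B$ is proportional to $2I-zz^T/\|z\|^2$, because the criterion decreases when the lowest eigenvector is rotated onto $z$ and the other eigenvalues are raised. Compared with $2I-\mu\mu^T/\|\mu\|^2$, this matrix has the same $t$. Its $a$ is larger by a factor tending in probability to $1+(2^\alpha-1)/(1+M)$. By Lemma 1, $\mathcal E$ does not tend to zero for any fixed $M$.

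### B. Asymptotic Properties: Convergence

*Assumption 3:* The order, system, input sequence and kernel family are fixed, and $\Sigma_n\to\Sigma\succ0$.

Let $\mathcal P_\alpha^*$ be the set of minimizers of $W_\alpha(\cdot;\Sigma)$ over $\mathcal P$. A sequence *converges to* $\mathcal P_\alpha^*$ if it is eventually bounded and all its limit points lie in $\mathcal P_\alpha^*$. The following is the main result.

*Theorem 2:* Suppose that Assumptions 1–3 hold.

1. If $\theta_0\notin\mathcal D$, then $\mathcal P_\alpha^*\ne\emptyset$ for all $\alpha\in[1,2]$. On a single event of probability one, $\hat P_{\alpha_n}\to\mathcal P^*_\alpha$ for every sequence $\alpha_n\to\alpha$ in $[1,2]$.
2. If $\theta_0\in\mathcal D$, the family is scalable and $\alpha\in(1,2]$, then $\inf_{\mathcal P}W_\alpha=-\infty$. Moreover, for a constant $C>0$,
$$\|\hat P_\alpha\|\ge\frac{Cn}{\max(2,\|\varepsilon\|^2)}\to\infty\quad\text{almost surely}.$$

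Thus, for a scalable family and $\alpha\in(1,2]$, the estimator converges if and only if $\theta_0\notin\mathcal D$. This condition depends on neither $\alpha$ nor $\Sigma$.

*Remark 3:* If $\Omega$ is compact and $K(\eta)$ is continuous and positive definite, then $\mathcal D$ is empty, and part 1 gives [3, Theorem 1]. For scalable families and $\alpha>1$, the mere existence of a minimizer of $W_\alpha$ implies $\theta_0\notin\mathcal D$.

*Remark 4:* Compactness is assumed in [5] but is not listed in [3]. For $\alpha=1$, some further hypothesis is needed. Take $\theta_0=[1,0]^T$ and
$$K=c\begin{bmatrix}1&s\\ s&s^2+d^2\end{bmatrix},\qquad d=s^3(1-s),\quad c>0,\quad 0<s<1.$$
Up to a constant, $\min_cW_1=2\log((s^2+d^2)/d)$. This is analytic and tends to infinity at both ends, so the minimizers exist and are isolated interior points.

EB minimizes $(\hat\theta^{\rm ls})^T(K+\Gamma)^{-1}\hat\theta^{\rm ls}+\log\det(K+\Gamma)$, which stays bounded near those points. At the limiting kernel $e_1e_1^T$ it is at most $2\|\varepsilon\|^2-\log n+O(1)$. Hence EB does not converge to them, even in probability.

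We next make the condition of Theorem 2 explicit.

*Proposition 2:* For the TC, DC and SS kernels, $\mathcal D$ is the union of $\{g_p=0\}$ and the following set:

- TC: the constant sequences;
- DC: the sequences $g_k=br^k$ with $b\in\mathbb R$ and $|r|\le1$;
- SS: the sequences that are affine in $k$.

*Remark 5:* These sets have measure zero, so part 1 of Theorem 2 applies to almost every system. If $\mathcal P_\alpha^*$ contains only positive definite matrices, then $\hat\eta_\alpha$ converges too, since for these kernels $\eta$ is a continuous function of a positive definite $K(\eta)$.

Singular limits do occur on open sets. Take TC, $\alpha=2$, $\Sigma=I$ and $g_{p-1}/g_p<-(2p-3)$. With $P_\lambda$ from (11) below and $\lambda>0$,
$$\|P_\lambda\theta_0\|\ge|g_p-\lambda g_{p-1}|>|g_p|\big(1+(2p-3)\lambda\big)\ge|g_p|\operatorname{Tr}P_\lambda .$$
The minimum of $W_2$ on the ray through $P_\lambda$ is $2p-(\operatorname{Tr}P_\lambda)^2/\|P_\lambda\theta_0\|^2$, so $\lambda=0$ is the only optimal value. The assumptions of [3] fail here, while Theorem 2 gives $\hat P_2\to e_pe_p^T/g_p^2$.

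### C. Asymptotic Properties: General Inputs and Growing Order

We now drop Assumption 3. A *tuning rule* is any sequence of measurable maps from $Y$ to $\mathcal P\cup\{\infty\}$. It is *consistent at* $(\theta_n)$ if $\theta_n\notin\mathcal D$ for large $n$ and $\mathcal E\to0$ in probability when $\theta_n$ replaces $\theta_0$. It is *locally consistent* if it is consistent at $(\theta_0+\Gamma^{1/2}h)$ for every fixed $h\in\mathbb R^p$.

*Theorem 3:* Suppose that Assumptions 1 and 2 hold with Gaussian noise. Fix $p$, $\theta_0$, a scalable family and $\alpha\in(1,2]$. For any sequence of regressors, the following are equivalent:

1. $\kappa\to\infty$;
2. $\hat P_\alpha$ is locally consistent;
3. some tuning rule is locally consistent.

*Corollary 1:* Suppose that Assumption 1 holds and the eigenvalues of $\Sigma_n$ are bounded away from zero and infinity. Take the TC kernel and $\alpha\in(1,2]$. Let $\theta_n$ consist of the first $p=p_n\to\infty$ terms of a bounded nonconstant sequence $(g_k)$.

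1. If $ng_p^2/p^4\to\infty$, then $\hat P_\alpha$ is consistent at $(\theta_n)$.
2. If $0<ng_p^2=O(1)$ and the noise is Gaussian, then for large $n$ there are $\theta_n'\notin\mathcal D$, differing from $\theta_n$ only in the last entry, such that no rule is consistent at both sequences.

In particular, if $|g_k|\asymp r^k$ with $0<r<1$, the critical order is $\log n/(2\log(1/r))+O(\log\log n)$.

## IV. Over-parameterized FIR Models

### A. Set-up

Consider the TC kernel and a system of true order $m<p$, so that $g_m\ne0$ and $g_k=0$ for $k>m$. Then $\theta_0\in\mathcal D$, and $\hat P_\alpha$ diverges for every $\alpha>1$. We study the effect on
$$\mathrm{MSE}_\alpha=E\|\Phi(\hat\theta^{\rm rls}-\theta_0)\|^2/\sigma^2,$$
which would equal $p$ for least squares.

Let $q_p,\dots,q_1$ be the Gram–Schmidt orthonormalization of $\Sigma^{-1/2}e_p,\dots,\Sigma^{-1/2}e_1$, in this order. Let $\xi\sim\mathcal N(0,I_p)$ and
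$$G(y)=(1-y^{-2})_+\,y,\qquad r_0=E\,G(\xi_1)^2\approx0.333 .$$
For $\alpha>1$, put $\ell(y)=y^2$ if $|y|\le1$ and $\ell(y)=(\alpha-|y|^{-2\beta})/\beta$ otherwise. Define
$$J=\arg\min_{m<j\le p}\Big\{\frac{\alpha}{\beta}\,j+\ell(\xi_j)+\sum_{k>j}\xi_k^2\Big\}. \tag{7}$$

### B. Limit Distributions

*Theorem 4:* Suppose that Assumptions 1 and 3 hold in this set-up.

1. If $1<\alpha<2$, then
$$\Gamma^{-1/2}(\hat\theta^{\rm rls}-\theta_0)\xrightarrow{d}Z_\alpha=\sum_{k<J}\xi_kq_k+G(\xi_J)q_J,$$
and $\mathrm{MSE}_\alpha\to R_\alpha=E\|Z_\alpha\|^2<p$. Moreover, $R_\alpha\to m+r_0$ as $\alpha\downarrow1$. If $m=p-1$, then $R_\alpha=m+r_0$.
2. If
$$\Sigma=I,\qquad\text{or}\qquad m=p-1\ \text{ and }\ (\Sigma^{-1})_{p-1,p}\ne(\Sigma^{-1})_{pp}, \tag{8}$$
then $\mathrm{MSE}_2$ has a limit $R_2>m+r_0$.
3. If $2m\ge p+2$, then $\hat P_1\to\mathcal P_1^*$ almost surely and $\liminf\mathrm{MSE}_1\ge p$.

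### C. Findings

Combining the three parts gives the following comparison.

*Corollary 2:* In the setting of Theorem 4, suppose that (8) holds and $(p+2)/2\le m<p$. Then there is $\alpha_0\in(1,2]$ such that, for all $\alpha\in(1,\alpha_0)$,
$$\lim\mathrm{MSE}_\alpha<\min\{\liminf\mathrm{MSE}_1,\ \lim\mathrm{MSE}_2\}.$$
If $m=p-1$, one can take $\alpha_0=2$.

The gain appears in the leading term of the error. By (7), an intermediate estimator selects an order with penalty $\alpha/(\alpha-1)$ per parameter, much like the criteria of [12], [13]. It then shrinks the last retained coordinate by the garrote rule $G$ of [14]. Part 3 also shows that the necessity in Theorem 2 does not extend to $\alpha=1$.

## V. Conclusion

Under Assumptions 1–3, the condition $\theta_0\notin\mathcal D$ gives almost sure convergence of the whole family. For scalable kernels and $\alpha>1$ it is also necessary, and its quantitative form covers general inputs and growing orders. In the setting of Corollary 2, the failure of convergence is beneficial. An exact condition for EB with a general kernel, and the treatment of an unknown noise variance, remain open here.

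## Appendix

The function $\psi$ is decreasing, and it is jointly continuous in $(\alpha,s)\in[1,2]\times[0,\infty)$ with values in $(-\infty,\infty]$. We use the following elementary facts:

- $\psi(sr)=\psi(s)+s^\beta\psi(r)$;
- $0\le\psi(s)\le-\alpha\log s$ for $s\le1$;
- $\psi(s)\ge-2s^\beta\log s$ for $s\ge1$.

For $0\ne B\succeq0$ and $U=B(I+B)^{-1}$, comparing eigenvalues in a common eigenbasis gives
$$(U/\|U\|)^\alpha\succeq(B/\|B\|)^\alpha\succeq(B/\|B\|)^2. \tag{9}$$

### A. Proof of Proposition 1

The matrix $F=\sigma^{-1}\Phi\Gamma^{1/2}$ satisfies $F^TF=I$, $F^TY=\sigma z$ and $\sigma^2Q^{-1}=(I-FF^T)+FUF^T$. This gives the first identity in (3). Multiplying $Y-\Phi\hat\theta^{\rm rls}=\sigma^2Q^{-1}Y$ by $F^T/\sigma$ gives the second. The expression for $U$ in terms of $B$ is immediate. Finally, (4) is a case of
$$L(\tau X,x/\sqrt\tau)=\tau^\beta L(X,x)+p\psi(\tau).\qquad∎ \tag{10}$$

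### B. Proof of Lemma 1

1) The bound $L(B,\mu)\ge\kappa^2\|B\|^\alpha+p\psi(\|B\|)$ shows that a minimizer exists. It is nonzero, since a small multiple of a positive definite $B$ has a lower cost than $0$. Differentiating $L(sB_*,\mu)$ at $s=1$ gives $a(B_*)=t(B_*)$, and substitution shows that this value is $\alpha p-\beta w$. Finally, $\kappa^2\|B_*\|^\alpha\le\Delta\le p\|B_*\|^\beta$.

2) Rearranging $w\le L(sB,\mu)=s^\beta[L(B,\mu)-(1-s)a(B)]+p\psi(s)$ gives
$$(1-s)\,a(B)/\Delta\le\mathcal E+(s^{-\beta}-1)/\beta,$$
where the last term means $-\log s$ if $\beta=0$. At $s=1/2$ this term is at most 1.

3) We have $\min_sL(sB,\mu)=(\alpha p-t^\alpha/a^\beta)/\beta$, which gives the formula for $\Delta$. A matrix with $\|B\|=1$ and $a(B)=\kappa^2$ has $t(B)\ge1$, which gives the lower bound. With $x=a/\Delta$ and $y=t/\Delta\le x^{\beta/\alpha}$,
$$\mathcal E=\Big(x-\frac\alpha\beta x^{\beta/\alpha}+\frac1\beta\Big)+\frac\alpha\beta\big(x^{\beta/\alpha}-y\big).$$
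The first bracket is strictly convex with minimum zero at $x=1$. The second is nonnegative. Hence $\mathcal E\to0$ forces $x\to1$ and $y\to1$. ∎

### C. Proof of Theorem 1

Put $e=\|\varepsilon\|/\kappa$, $b=p/\kappa^2$ and $u=\|\hat U\|$. By (9) and density, $\mu^TU^\alpha\mu\ge\kappa^2\|U\|^\alpha$ on $\mathcal U$. Thus $\|U^{\alpha/2}\varepsilon\|\le e\|U^{\alpha/2}\mu\|$, and
$$(1-e)^2\mu^TU^\alpha\mu\le z^TU^\alpha z\le(1+e)^2\mu^TU^\alpha\mu\qquad(U\in\mathcal U).$$

*Upper bound on the minimum.* We have $\psi(s/(1+s))=\psi(s)+s^\beta\psi(1/(1+s))\le\psi(s)+2s^{\beta+1}$. Using $B_*(I+B_*)^{-1}$ as a competitor therefore gives
$$L(\hat U,z)\le w+(2e+e^2+2b)\Delta\le w+2.1\,\delta\Delta .$$

*Bound on $u$.* Since $\|B_*\|\le1$, we have $\Delta\le w$. As $\psi\ge0$ on $[0,1]$, it follows that $0.81\kappa^2u^2\le1.21w\le0.121\kappa^2$. So $u<1/2$, and $\hat P_\alpha$ is finite. Stationarity along the ray $s\hat B$ reads
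$$z^T\hat U^\alpha(I-\hat U)z=\operatorname{Tr}\hat U^\beta(I-\hat U).$$
Hence $0.405\,\kappa^2u^\alpha\le pu^\beta$. Thus $u\le2.5b\le1/8$, and $\|\hat B\|=u/(1-u)\le3b$.

*Lower bound on the minimum.* Each eigenvalue of $\hat U$ lies between $1-u$ and $1$ times the corresponding eigenvalue of $\hat B$. Therefore
$$L(\hat U,z)\ge(1-e)^2(1-u)^2a(\hat B)+\operatorname{Tr}\psi(\hat B)\ge L(\hat B,\mu)-2.5\,\delta\,a(\hat B).$$
In particular, $\mathcal E$ is finite. The two bounds and Lemma 1 give $\mathcal E\le2.1\delta+5\delta(\mathcal E+1)$. Since $5\delta\le1/2$, we get $\mathcal E\le15\delta$. ∎

### D. Proof of Theorem 2

Assumption 3 gives $\sum_t\|\phi(t)\|^2/t^2<\infty$. By Kolmogorov's strong law, $\Phi^TV/n\to0$ almost surely. Fix such a sample path. On it, $\|\varepsilon\|^2=o(n)$ and $x_n:=\sqrt\tau z\to x:=\Sigma^{1/2}\theta_0$.

1) Let $L$ have index $\alpha_n$. By (10), $\hat T=\hat U/\tau$ minimizes $L(\cdot,x_n)$ over $\mathcal U/\tau$. For $P\in\mathcal P$ put
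$$X_n(P)=\Sigma_n^{-1/2}P\Sigma_n^{-1/2},\qquad T_n(P)=X_n(P)\big(I+\tau X_n(P)\big)^{-1}\in\mathcal U/\tau .$$
If $P_n\to P$, then $L(T_n(P_n),x_n)\to W_\alpha(P;\Sigma)$. Comparison with a fixed $P\succ0$ shows that $L(\hat T,x_n)$ is bounded above.

Suppose that $\|\hat T\|\to\infty$ along a subsequence. By density, there are $P_n\in\mathcal P$ with $r_n=\|T_n(P_n)\|\to\infty$ and $L(T_n(P_n),x_n)$ bounded above. Then $\|P_n\|\to\infty$, and we may assume that $P_n/\|P_n\|\to H\in\mathcal H$. Since $H\theta_0\ne0$, eventually $\|X_n(P_n)x_n\|\ge c_0\|X_n(P_n)\|$ for some $c_0>0$. By (9),
$$L(T_n(P_n),x_n)\ge c_0^2r_n^{\alpha_n}+p\psi(r_n)\ge r_n^{\alpha_n-1}(c_0^2r_n-2p\log r_n)\to\infty,$$
which is a contradiction.

So $\hat T$ is bounded, and $\hat P_{\alpha_n}=\Sigma_n^{1/2}\hat T(I-\tau\hat T)^{-1}\Sigma_n^{1/2}$ is eventually finite and bounded. Passing to the limit in $L(\hat T,x_n)\le L(T_n(P),x_n)$ shows that every limit point minimizes $W_\alpha$.

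2) Take $H\in\mathcal H$ with $H\theta_0=0$. The quadratic term of $W_\alpha(sH;\Sigma)$ vanishes, so this cost tends to $-\infty$ as $s\to\infty$.

Choose $s$ so that the corresponding $U$ has norm $u_0=1/\max(2,\|\varepsilon\|^2)$. Since $U\mu=0$,
$$-\frac{\alpha p}\beta\|\hat U\|^\beta\le L(\hat U,z)-p\psi(0)\le u_0^\alpha\|\varepsilon\|^2-\frac\alpha\beta u_0^\beta\le-\frac{u_0^\beta}\beta .$$
Thus $\|\hat U\|\ge(\alpha p)^{-1/\beta}u_0$. The claim follows from $\|\hat U\|\le\|\Gamma\|\|\hat P_\alpha\|$ and $\|\Gamma\|=O(1/n)$. ∎

### E. Proof of Proposition 2

For TC and DC we use the known tridiagonal inverses; see [15].

*TC.* Under $\theta\sim\mathcal N(0,K)$, the differences $g_k-g_{k+1}$ and $g_p$ are independent, with variances $c\lambda^k(1-\lambda)$ and $c\lambda^p$. So $K^{-1}$ is a positive multiple of $P_\lambda$, where
$$\theta^TP_\lambda\theta=\sum_{k<p}\lambda^{p-k}(g_k-g_{k+1})^2+(1-\lambda)g_p^2. \tag{11}$$
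This form is continuous in $\lambda\in[0,1]$ and never identically zero. Hence $\mathcal P=\{sP_\lambda:s\ge0,\ 0\le\lambda\le1\}$. The singular cases $\lambda=0$ and $\lambda=1$ give the stated null spaces.

*DC.* Here $\lambda^{-k/2}g_k$ is a stationary first order autoregression. The form of $K^{-1}$ is a positive multiple of
$$(1-\rho^2)\lambda^{p-1}g_1^2+\sum_{k=2}^p\lambda^{p-k}(g_k-\rho\sqrt\lambda\,g_{k-1})^2 .$$
The same argument applies, with singular cases $\lambda=0$ and $\rho=\pm1$.

*SS.* Here $K/c$ is the covariance of integrated Brownian motion at the times $\lambda^k$. Let $h_k=\lambda^k-\lambda^{k+1}$ for $k<p$, and $h_p=\lambda^p$. Put $s_k=(g_k-g_{k+1})/h_k$ for $k\le p$, with $g_{p+1}=s_{p+1}=h_{p+1}=0$.

For $c=1$, the variables $s_k-s_{k+1}$ are Wiener integrals of hat functions. Their covariance is the classical tridiagonal spline matrix, with diagonal entries $(h_k+h_{k+1})/3$ and $(k,k+1)$ entries $h_{k+1}/6$. Diagonal dominance gives
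$$2S_\lambda\le c\,\theta^TK^{-1}\theta\le6S_\lambda,\qquad S_\lambda=\sum_{k=1}^p\frac{(s_k-s_{k+1})^2}{h_k+h_{k+1}} .$$
So the normalized limits of these two forms have the same null spaces. For $0<\lambda<1$, $S_\lambda$ is positive definite. At the end points,
$$\lim_{\lambda\to0}\lambda^{3p}S_\lambda=g_p^2,\qquad \lim_{\lambda\to1}(1-\lambda)^3S_\lambda=\tfrac12\sum_{k\le p-2}(g_k-2g_{k+1}+g_{k+2})^2.\qquad∎$$

### F. Proofs of Theorem 3 and Corollary 1

We use Le Cam's contiguity argument [16, Ch. 6]. Under Gaussian noise, the likelihood ratio between $\theta$ and $\theta+\Gamma^{1/2}h$ has second moment $\exp\|h\|^2$. By the Cauchy–Schwarz inequality, for bounded $h$, convergence in probability under one parameter sequence implies it under the other.

*Theorem 3.* Statement 1 implies statement 2 by (6) and the Lipschitz property of $\kappa$. Statement 2 clearly implies statement 3.

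Assume statement 3, and let $B$ be the output of the rule. Let $\Delta_h$ be the value of $\Delta$ at $\mu+h$. By Lemma 1 and contiguity, under $\theta_0$ and for each fixed $h$,
$$(\mu+h)^TB^\alpha(\mu+h)/\Delta_h\to1,\qquad t(B)/\Delta_h\to1$$
in probability. Hence $(\mu+h)^TB^\alpha(\mu+h)/t(B)\to1$.

Adding the cases $h=\pm e_i$ and subtracting twice the case $h=0$ gives $e_i^TB^\alpha e_i/t(B)\to0$. Therefore $\|B\|\le p\operatorname{Tr}B^\alpha/t(B)\to0$ in probability. It follows that $t(B)\to0$, and so $\Delta\to0$. Since $\Delta\ge\kappa^{-2\beta}$, statement 1 holds. ∎

*Corollary 1.* The first $k$ entries of $P_\lambda\theta_n$ sum to $\lambda^{p-k}(g_k-g_{k+1})$ if $k<p$, and to $(1-\lambda)g_p$ if $k=p$. Use $k=p$ when $\lambda\le1-1/p$. Otherwise use a fixed $k$ with $g_k\ne g_{k+1}$, for which $\lambda^{p-k}\ge1/3$.

As $(g_k)$ is bounded, this gives $\|P_\lambda\theta_n\|\ge c_0|g_p|p^{-3/2}$ for all $\lambda$ and some $c_0>0$. Also $\|P_\lambda\|\le4$. By (5), $\kappa^2$ is at least a constant times $ng_p^2/p^3$, and (6) proves part 1.

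For part 2, replace $g_p$ by $g_p'$ with $0<|g_p'|\le|g_p|$. For fixed $n$, the margin tends to zero with $g_p'$. By Lemma 1, we can choose $g_p'$ so that the new value $\Delta'$ is at least $2\Delta$. The two sequences are contiguous because $ng_p^2=O(1)$. Consistency at both would force $t(B)/\Delta\to1$ and $t(B)/\Delta'\to1$, which is impossible. ∎

### G. Proof of Theorem 4

*Step 1: spectral structure.* Let $d_k=\Sigma_n^{-1/2}(e_k-e_{k+1})$, with $e_{p+1}=0$. For $P=sP_\lambda$,
$$B=s\tau\sum_k\omega_kd_kd_k^T,\qquad \omega_k=\lambda^{p-k}\ (k<p),\quad\omega_p=1-\lambda .$$
Let $b_1\le\dots\le b_p$ be the eigenvalues of $B$, with orthonormal eigenvectors $f_k$. Put $u_k=b_k/(1+b_k)$. The $d_k$ converge to a basis, so the Courant–Fischer theorem gives $b_k\asymp s\tau\lambda^{p-k}$ uniformly for $0<\lambda\le1/2$.

Now let $n\to\infty$ and $\lambda\to0$. From $s\tau\omega_l(d_l^Tf_k)^2\le b_k$ we get $d_l^Tf_k\to0$ for $l>k$. By orthonormality, $f_k\to q_k$ for suitable signs. Since $q_m^T\Sigma^{1/2}\theta_0$ is a nonzero multiple of $g_m$, we have $|f_m^T\mu|\asymp\sqrt n$.

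Also, $d_k^T\mu=(g_k-g_{k+1})/\sqrt\tau$ vanishes for $k>m$. Therefore
$$B\mu=\nu_n(\bar d+o(1)),\qquad \nu_n=s\sqrt\tau\lambda^{p-m}|g_m|\asymp\sqrt n\,b_m, \tag{12}$$
where $\bar d=\operatorname{sgn}(g_m)\Sigma^{-1/2}(e_m-e_{m+1})$.

*Step 2: reduction for $\alpha>1$.* Assumption 3 gives $\max_{t\le n}\|\phi(t)\|^2/n\to0$, so $\varepsilon\xrightarrow{d}\mathcal N(0,I)$ by Lindeberg's theorem. Since $E\|\varepsilon\|^2=p$, the variables $\|\varepsilon\|^2$ are uniformly integrable. Moreover,
$$\|\hat Uz\|^2\le z^T\hat U^\alpha z\le L(0,z)=\alpha p/\beta . \tag{13}$$
So convergence in distribution of $\varepsilon-\hat Uz$ implies convergence of $\mathrm{MSE}_\alpha=E\|\varepsilon-\hat Uz\|^2$. By the extended continuous mapping theorem [16, Theorem 18.11], it suffices to find the limit of $\hat Uz$ along every deterministic sequence $\varepsilon\to\bar\varepsilon=\sum_k\xi_kq_k$, for almost every $\xi$.

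By density, we may replace $\hat U$ by a matrix $U$ coming from some $s>0$ and $0<\lambda<1$, changing $\hat U$, $\hat Uz$ and the criterion by $o(1)$. By (13), $\|U^{\alpha/2}\mu\|$ is bounded. The proof of Theorem 2 shows that $\|U\|$ is bounded away from zero.

Since $P_\lambda\theta_0\ne0$ for $\lambda\in(0,1]$, (9) now forces $\lambda\to0$. Step 1 then gives $\sqrt n\,u_m^{\alpha/2}=O(1)$, and hence $\sqrt n\,b_m^{\alpha/2}=O(1)$. As $b_m\to0$ and $b_{k+1}/b_k\to\infty$, every limit point of $U$ has the form
$$U_{j,u}=u\,q_jq_j^T+\sum_{k>j}q_kq_k^T,\qquad m<j\le p,\quad0\le u\le1 .$$
We will use the identity $Uz=U\varepsilon+(I-U)B\mu$.

*Step 3: part 1.* For $\alpha<2$, (12) gives $\nu_n=O(n^{1/2-1/\alpha})\to0$. So $Uz\to U_{j,u}\bar\varepsilon$ along any subsequence on which $U\to U_{j,u}$. For $k>m$,
$$u_k^{\alpha/2}|f_k^T\mu|\le b_k^{\alpha/2-1}\|B\mu\|=O\big(\sqrt n\,b_m^{\alpha/2}(b_m/b_k)^{1-\alpha/2}\big)\to0 .$$
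Dropping the nonnegative quadratic terms with $k\le m$ yields $\liminf L(U,z)\ge L(U_{j,u},\bar\varepsilon)$.

Conversely, given $j>m$ and $0<u<1$, choose $\lambda=n^{-2}$ and choose $s$ so that $u_j=u$. Then $\sqrt n\,b_m^{\alpha/2}\to0$, so $U^{\alpha/2}\mu\to0$ and $L(U,z)\to L(U_{j,u},\bar\varepsilon)$. By continuity in $u$, every limit point of the minimizers therefore minimizes
$$L(U_{j,u},\bar\varepsilon)=(j-1)\alpha/\beta+u^\alpha\xi_j^2+\psi(u)+\sum_{k>j}\xi_k^2 .$$
For fixed $j$, the unique minimizer is $u=\min(1,\xi_j^{-2})$, and the two middle terms then sum to $\ell(\xi_j)$. The cost of $j$ is strictly increasing in $|\xi_j|$, while the costs of larger indices do not involve $\xi_j$. So ties have probability zero, and the limit law follows from (3).

Almost surely $\|Z_\alpha\|^2<\|\xi\|^2$, so $R_\alpha<p$. Also, $J=m+1$ whenever $\alpha/\beta>\|\xi\|^2$ or $m=p-1$. Dominated convergence completes part 1.

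*Step 4: part 2.* For $\alpha=2$, $\nu_n$ is bounded. Every limit point of $Uz$ has the form $U_{j,u}\bar\varepsilon+\nu(I-U_{j,u})\bar d$ with $\nu\ge0$.

All triples $(j,u,\nu)$ with $0<u<1$ and $\nu>0$ are attainable. Indeed, with $u_j=u$ fixed, $\nu_n\asymp\sqrt n\lambda^{j-m}$ is continuous in $\lambda$, so we can choose $\lambda\to0$ with $\nu_n=\nu$.

Write $\bar d=\sum_{k\ge m}\gamma_kq_k$, where $\gamma_m\ne0$, and put $v=1-u$. The limit points of the minimizers then minimize
$$2(j-1)+\Big[2v+\nu^2\sum_{k=m}^{j-1}\gamma_k^2+\big((1-v)\xi_j+\nu v\gamma_j\big)^2\Big]+\sum_{k>j}\xi_k^2 .$$
The bracket is strictly convex in $\nu$. Its minimum over $\nu\ge0$ is $2v+\xi_j^2(1-v)^2/(1+rv^2)$, where $r\ge0$ depends only on $j$ and the sign of $\xi_j$.

For each sign, the further minimum over $v\in[0,1]$ is concave in $\xi_j^2$, and so is differentiable almost everywhere. At such points the minimizer is unique, because $(1-v)^2/(1+rv^2)$ is strictly decreasing. Every minimizer has $v<1$, since the derivative at $v=1$ is 2. The minimum is thus strictly increasing in $\xi_j^2$, which excludes ties in $j$ as before. Hence the optimal triple is almost surely unique and depends only on $\xi_{m+1},\dots,\xi_p$. This proves that $R_2$ exists.

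Condition (8) gives $\gamma_{m+1}\ne0$ and $\gamma_k=0$ for $k>m+1$. By independence, the first $m$ coordinates of the limit error contribute $m+\gamma_m^2E\nu^2$ to $R_2$. For the next coordinate, put $y=\xi_{m+1}$.

- If $j>m+1$, then $\nu=0$, and the error is $y$.
- If $j=m+1$, the error is $y-\zeta$, where $\zeta=(1-v)y+\nu v\gamma_{m+1}$. Suppose that $|y|>1$. Then $v=0$ is not optimal, because $y^2>2-y^{-2}$. Stationarity in $v$ gives $\zeta(y-\nu\gamma_{m+1})=1$. Also, $\nu>0$ exactly when $y\gamma_{m+1}<0$. Hence $|\zeta|\le1/|y|$.

In all cases the squared error is at least $G(y)^2$. So $R_2\ge m+r_0+\gamma_m^2E\nu^2$. On the event
$$|y|>1,\qquad y\gamma_{m+1}<0,\qquad \sum_{k>m+1}\xi_k^2<y^{-2},$$
the index $m+1$ costs less than $2m+2$ and is therefore selected, with $\nu>0$. This event has positive probability, so $R_2>m+r_0$.

*Step 5: part 3.* Let $\alpha=1$ and follow the proof of Theorem 2, part 1. If $\hat T$ were unbounded, there would be positive definite $P_n=s_nP_{\lambda_n}$ with $\|T_n(P_n)\|\to\infty$ and $L(T_n(P_n),x_n)$ bounded above. That proof excludes every positive limit point of $\lambda_n$, so $\lambda_n\to0$.

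The eigenvalues of $T_n(P_n)$ are $\chi_k=u_k/\tau\le1/\tau$. By Step 1, for some $c_0>0$,
$$L(T_n(P_n),x_n)\ge c_0\chi_m-\sum_k\log\chi_k .$$
Hence $\chi_m=O(\log n)$. So $u_m\to0$, and eventually $b_m\le2u_m$. It follows that $\chi_k\le b_k/\tau=O(\lambda_n^{m-k}\chi_m)$ for all $k$. Therefore
$$L(T_n(P_n),x_n)\ge c_0\chi_m-p\log\chi_m+p\Big(m-\frac{p+1}2\Big)\log\frac1{\lambda_n}-O(1)\to\infty,$$
which is a contradiction.

Thus $\hat T$ is bounded, and $\hat P_1\to\mathcal P_1^*$ as in Theorem 2. Finally, $\hat Uz=\sqrt\tau\,\hat Tx_n\to0$ almost surely. So $\varepsilon-\hat Uz\xrightarrow{d}\mathcal N(0,I)$, and Fatou's lemma gives $\liminf\mathrm{MSE}_1\ge p$. ∎
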